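# The Last Iterate of the Stochastic Perceptron for Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic perceptron (SP) trains a large margin hierarchical classifier by sampling examples with multiplicative weights. Its convergence proof concerns the average of the weight vectors, but its kernel version (KSP) returns the last one. We ask how much margin the last vector has, and give sharp answers. On $n$ examples with maximum margin $\delta$, KSP needs $\Theta(\log n/(\delta^2\epsilon^4))$ iterations in the worst case to come within $\epsilon$ of that margin, rather than the $O(\log n/\epsilon^2)$ previously claimed. In particular, it needs $\Theta(\log n/\delta^6)$ iterations just to fit the training set. For a fixed data set the answer is different. We prove that on every separable data set, over any label tree, the margin deficit after $T$ iterations is $O(T^{-3/8})$ in probability, and that the exponent $3/8$ cannot be improved. No non-degeneracy assumption is needed.

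## 1 Introduction

In applications such as text categorization, the classes form a tree and each document is labeled by a subtree. Global large margin methods fit one weight vector for the whole tree by quadratic programming (Cai and Hofmann 2004; Tsochantaridis et al. 2005). To reduce the cost, Liu et al. (2013) proposed the stochastic perceptron, building on Clarkson, Hazan, and Woodruff (2010). It maintains a distribution on the examples by multiplicative weights (MW), and makes a perceptron update on a sampled example.

There are two ways to obtain a classifier from such a run. The first is to average the weight vectors. For the average, Liu et al. prove that $O(\log n/\epsilon^2)$ iterations give an $\epsilon$ sub-optimal margin.

The second is to keep the last weight vector. Their kernel algorithm does this, and so do their experiments, on the grounds that the two vectors nearly agree for large $T$. Their Theorem 3 asserts the same iteration bound for the kernel algorithm, without a separate proof. This step deserves attention, because no-regret dynamics in zero-sum games can cycle while their averages converge (Mertikopoulos, Papadimitriou, and Piliouras 2018).

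In this paper we determine the margin of the last vector. It does converge to the maximum, but at the slower rates in Table 1. The worst-case bound is tight in $n$, $\delta$ and $T$ simultaneously, and it shows that the asserted guarantee for KSP is false. On each fixed data set the error decays faster than in the worst case, with exponent $3/8$.

Table 1: The two outputs of the stochastic perceptron

| | Average (Liu et al. 2013) | Last iterate (this paper) |
|---|---|---|
| Worst-case deficit | $O\big((\log n/T)^{1/2}\big)$ | $\Theta\big((\log n/(\delta^2T))^{1/4}\big)$ |
| Iterations to fit the data | $O(\log n/\delta^2)$ | $\Theta(\log n/\delta^6)$ |
| Deficit on a fixed data set | $O(T^{-1/2})$ | $O(T^{-3/8})$, attained |

Section 2 states the problem and reviews the closest results. Section 3 recalls the algorithm and proves the upper bounds. Section 4 constructs data sets that attain them, and Section 5 concludes.

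## 2 Problem Formulation

Let $\mathcal D=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$ with $n\ge2$, where each $\mathbf y_i\in\mathcal Y$ encodes a rooted subtree of the hierarchy. Given a joint feature map $\Phi$, each pair $(i,\mathbf z)$ with $\mathbf z\ne\mathbf y_i$ has a *feature gap*
$$\mathbf a_{i\mathbf z}=\Phi(\mathbf x_i,\mathbf y_i)-\Phi(\mathbf x_i,\mathbf z).$$
We assume $\|\mathbf a_{i\mathbf z}\|\le1$ and work in the finite-dimensional span of the gaps. The margin of $\mathbf w$ is $\operatorname{mar}(\mathbf w)=\min_{i,\mathbf z}\mathbf w^\top\mathbf a_{i\mathbf z}$.

**Definition 1** *$\mathcal D$ is separable if $\delta=\max_{\|\mathbf w\|\le1}\operatorname{mar}(\mathbf w)>0$. The deficit of a nonzero vector $\mathbf S$ is $\delta-\operatorname{mar}(\mathbf S/\|\mathbf S\|)$.*

A deficit below $\delta$ means that every training example is classified correctly, and a deficit above $\delta$ means that one is not.

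Let $\mathbf w_*$ be the maximizing unit vector. By the minimax theorem, $\delta\mathbf w_*$ is the shortest vector in the convex hull of the gaps. The centered gaps $\mathbf b_{i\mathbf z}=\mathbf a_{i\mathbf z}-\delta\mathbf w_*$ satisfy $\mathbf w_*^\top\mathbf b_{i\mathbf z}\ge0$ and $\|\mathbf b_{i\mathbf z}\|\le1$.

**Definition 2** *A dual solution is a distribution $\lambda$ on pairs with $\sum\lambda_{i\mathbf z}\mathbf b_{i\mathbf z}=\mathbf 0$. The marginals $\mathbf q(i)=\sum_{\mathbf z}\lambda_{i\mathbf z}$ of dual solutions form a nonempty polytope $Q$. A pair is essential if some dual solution gives it positive weight.*

Note that $\mathbf w_*^\top\mathbf b_{i\mathbf z}=0$ for every essential pair.

### 2.1 Related Convergence Results

The closest result is the dual solution corollary of Clarkson, Hazan, and Woodruff (2010). For binary labels, it shows that the mean of the sampled gaps has nearly minimal norm. This implies a $T^{-1/4}$ upper bound on the last deficit, and our Theorem 1 is essentially that consequence. The new results are Theorems 2–4.

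Other algorithms maximize the margin faster. Ji, Srebro, and Telgarsky (2021) obtain $O(T^{-1/2})$ with a sampling distribution that depends on the current weight vector alone. Wang et al. (2023) obtain $O(T^{-2})$ using full gradients, optimism and averaging. Neither analysis covers the output of KSP. Cai et al. (2024) show that long memory slows the last iterate of optimistic MW in matrix games, and Theorem 3 exploits a similar effect.

Our basic potential is the usual energy of regularized learning in games (Bailey and Piliouras 2019). We correct it by a cross term, an idea from the study of Nesterov's equation $\ddot\theta+(\alpha/s)\dot\theta+\nabla F(\theta)=0$ (Su, Boyd, and Candès 2016). Heuristically, binary SP follows this equation with $\alpha=1$ up to time $s\asymp T^{1/4}$, and its deficit is of order $\|\dot\theta\|/s$.

For $\alpha=1$, the value $F-\min F$ is $O(s^{-2/3})$ for convex $F$ (Attouch, Chbani, and Riahi 2019) and $O(s^{-1})$ for quadratic $F$ (Aujol, Dossal, and Rondepierre 2019). These rates correspond to $T^{-1/3}$ and $T^{-3/8}$. They do not apply directly: SP is discrete and random, its $F$ need not have a minimizer, and in a hierarchy the competing label of each example can keep switching. We show that the quadratic exponent nevertheless holds for every separable data set.

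## 3 The Last Iterate of the Stochastic Perceptron

### 3.1 The Kernel Stochastic Perceptron

Algorithm 1 is Algorithm 3 of Liu et al. (2013), written in feature space. We use their step size
$$\eta=\kappa/\sqrt T,\qquad\kappa=c\sqrt{\log n},$$
where $c>0$ is any fixed constant. We assume $T\ge\kappa^2$, so that $\eta\le1$.

**Algorithm 1** Kernel Stochastic Perceptron (KSP)

1. Set $\mathbf S_0=\mathbf 0$ and let $\mathbf p_0$ be uniform.
2. For $t=0,\dots,T-1$:
   - Put $\beta_t=\max(\sqrt T,\|\mathbf S_t\|)$ and $\mathbf w_t=\mathbf S_t/\beta_t$.
   - For each $i$, choose a gap $\mathbf a_t(i)$ of example $i$ that minimizes $\mathbf v_t(i)=\mathbf w_t^\top\mathbf a_t(i)$.
   - Set $\mathbf p_{t+1}(i)\propto\mathbf p_t(i)f(\mathbf v_t(i))$, where $f(v)=1-\eta v+\eta^2v^2$.
   - Draw $i_t\sim\mathbf p_t$ and put $\mathbf S_{t+1}=\mathbf S_t+\mathbf a_t(i_t)$.
3. Predict by $\arg\max_{\mathbf z}\mathbf S_T^\top\Phi(\mathbf x,\mathbf z)$.

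We define $\mathbf w_T$ by the same formula. We write $\Gamma_T$ for the deficit of $\mathbf S_T$, and $\mathbb E_t$ for expectation given the history just before $i_t$ is drawn. Note that $\|\mathbf S_t\|\ge\mathbf w_*^\top\mathbf S_t\ge\delta t$. Differentiating $\log f$ gives, for $v,v'\in[-1,1]$,
$$\log f(v')-\log f(v)=-\eta(v'-v)(1+O(\eta)).\tag{1}$$

### 3.2 Worst-Case Convergence

Define
$$H(\mathbf S)=\max_{\|\mathbf w\|\le1}\Big\{\mathbf w^\top\mathbf S+\tfrac{\sqrt T}2(1-\|\mathbf w\|^2)\Big\}.$$
Then $H(\mathbf S)\ge\|\mathbf S\|$, $H(\mathbf 0)=\sqrt T/2$, $\nabla H(\mathbf S_t)=\mathbf w_t$, and $\nabla H$ is $T^{-1/2}$-Lipschitz. For $\mathbf q\in Q$, put $D_t=\delta-\mathbf q^\top\mathbf v_t$. This is nonnegative because $\mathbf q^\top\mathbf v_t\le\delta\mathbf w_t^\top\mathbf w_*$. Hence all three terms of
$$A_t=\mathrm{KL}(\mathbf q\|\mathbf p_t)+\eta\big(H(\mathbf S_t)-\delta t\big)+\eta\sum_{s<t}D_s$$
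are nonnegative.

**Lemma 1** *Let $B=\log n+\kappa^2+\kappa$. Then $\mathbb EA_T\le B$, and $\Pr(\max_tA_t>M)\le B/M$ for all $M>0$.*

**Proof:** We have
$$\begin{aligned}\mathbb E_tA_{t+1}-A_t&\le\big[\eta(\mathbf q-\mathbf p_t)^\top\mathbf v_t+\eta^2\big]+\eta\Big[\mathbf p_t^\top\mathbf v_t+\tfrac1{2\sqrt T}-\delta\Big]+\eta D_t\\&=(\kappa^2+\kappa/2)/T.\end{aligned}$$
The first bracket uses $f(v)\ge e^{-\eta v}$ and $\log(1+x)\le x$, and the second uses the smoothness of $H$. Thus $A_t+(1-t/T)(\kappa^2+\kappa/2)$ is a nonnegative supermartingale with initial value at most $B$. Both claims follow. ■

**Theorem 1** *On every separable data set,*
$$\mathbb E\,\Gamma_T^2\le\frac{2B}{\delta\eta T}=O\Big(\frac1\delta\sqrt{\frac{\log n}T}\Big).$$

**Proof:** Since the margin is 1-Lipschitz,
$$\Gamma_T^2\le\Big\|\frac{\mathbf S_T}{\|\mathbf S_T\|}-\mathbf w_*\Big\|^2\le\frac{2(\|\mathbf S_T\|-\mathbf w_*^\top\mathbf S_T)}{\delta T}\le\frac{2A_T}{\delta\eta T}.\tag{2}$$
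Now apply Lemma 1. ■

### 3.3 Convergence on a Fixed Data Set

Fix a separable data set and a failure probability $\alpha\in(0,1)$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on the data, $c$ and $\alpha$, and $T$ is sufficiently large.

By averaging dual solutions, choose one, $\lambda^\circ$, that is positive on all essential pairs. Let $\mathbf q^\circ$ be its marginal and $I$ the support of $\mathbf q^\circ$. Every member of $Q$ is supported in $I$.

Define $A_t$ and $D_t$ using $\mathbf q^\circ$. Let $\sigma$ be the first time that $A_t>2B/\alpha$, or $T$ if there is none. By Lemma 1, $\Pr(\sigma=T)\ge1-\alpha/2$. Put $e_t=\eta D_t+\eta^2$. Since $A_t$ changes by $O(\eta)$ per step, for all $t\le\sigma$ we have
$$\mathrm{KL}(\mathbf q^\circ\|\mathbf p_t)\le C,\qquad\eta(\|\mathbf S_t\|-\delta t)\le C,\qquad\sum_{s<t}e_s\le C.\tag{3}$$

Write $\tau=\eta t$. We consider only times $t\le\sigma$ with $\tau\ge\max(1,\kappa/\delta)$, so that $\|\mathbf w_t\|=1$. Statements about the step from $t$ to $t+1$ assume $t<\sigma$. Let $\mathbf q_t$ minimize $\mathrm{KL}(\cdot\|\mathbf p_t)$ over $Q$, and set
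$$K_t=\mathrm{KL}(\mathbf q_t\|\mathbf p_t),\qquad V_t=\eta(\|\mathbf S_t\|-\mathbf w_*^\top\mathbf S_t)=\tfrac\eta2\|\mathbf S_t\|\,\|\mathbf w_t-\mathbf w_*\|^2.$$
The *energy* $J_t=K_t+V_t$ is bounded by (3).

The Pythagorean inequality for KL projections onto convex sets (Csiszár 1975) states that
$$\mathrm{KL}(\mathbf q\|\mathbf p_t)\ge\mathrm{KL}(\mathbf q\|\mathbf q_t)+K_t\quad\text{for all }\mathbf q\in Q.\tag{4}$$
Taking $\mathbf q=\mathbf q^\circ$ and using (3), we get $\mathbf p_t(i),\mathbf q_t(i)\ge1/C$ for $i\in I$.

Finally, put $\mathbf b_t(i)=\mathbf a_t(i)-\delta\mathbf w_*$ and $\mathbf m_t(i)=\mathbf w_t^\top\mathbf b_t(i)$. Then $\mathbf q^\top\mathbf m_t\le0$ for $\mathbf q\in Q$, and (1) gives
$$\mathbf p_{t+1}(i)\propto\mathbf p_t(i)\exp\big(-\eta\mathbf m_t(i)+O(\eta^2|\mathbf m_t(i)|)\big).\tag{5}$$

The next lemma shows that the energy is dissipated through its component $V_t$.

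**Lemma 2** $\;\mathbb E_tJ_{t+1}\le J_t-V_t/t+C\eta^2\tau^{-1/2}+C/(t\tau)$.

**Proof:** Let $\mathbf r(i)=\mathbf w_*^\top\mathbf b_t(i)\ge0$. Since $V_t\le C$, we have $\|\mathbf w_t-\mathbf w_*\|\le C\tau^{-1/2}$, so $|\mathbf m_t(i)|\le\mathbf r(i)+C\tau^{-1/2}$. Therefore
$$\begin{aligned}K_{t+1}-K_t&\le\mathrm{KL}(\mathbf q_t\|\mathbf p_{t+1})-\mathrm{KL}(\mathbf q_t\|\mathbf p_t)\\&\le-\eta\mathbf p_t^\top\mathbf m_t+C\eta^2(\mathbf p_t^\top\mathbf r+\tau^{-1/2}),\\\mathbb E_tV_{t+1}-V_t&\le\eta\mathbf p_t^\top(\mathbf m_t-\mathbf r)-\frac{\delta V_t}{\|\mathbf S_t\|}+\frac\eta{2\delta t}.\end{aligned}$$
The second line uses (5), $\mathbf q_t^\top\mathbf m_t\le0$ and $\mathbf q_t\le C\mathbf p_t$. The third uses $\|\mathbf S_t+\mathbf a\|\le\|\mathbf S_t\|+\mathbf w_t^\top\mathbf a+1/(2\|\mathbf S_t\|)$.

Add the two bounds. The terms in $\mathbf m_t$ cancel, and the coefficient of $\mathbf p_t^\top\mathbf r$ is negative for small $\eta$. It remains to note that $\eta/t=\eta^2/\tau$, and that $\delta/\|\mathbf S_t\|\ge1/t-C/(t\tau)$ by (3). ■

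To use Lemma 2, we need $V_t$ to carry about half of the energy on average over time. The following cross term establishes this. Let $\mathbf Y_t=\mathbf S_t-\delta t\mathbf w_*$, so that
$$\eta^2\|\mathbf Y_t\|^2=\eta^2(\|\mathbf S_t\|-\delta t)^2+2\delta\tau V_t\le C(1+\tau V_t).\tag{6}$$

**Lemma 3** *There are adapted vectors $\boldsymbol\theta_t$ with $\|\boldsymbol\theta_t\|\le C$ such that $G_t=\boldsymbol\theta_t^\top\mathbf Y_t$ satisfies*
$$\mathbb E_tG_{t+1}-G_t\ge\max\big(K_t,\,2K_t-CK_t^{3/2}\big)-2V_t-Ce_t\sqrt\tau/\eta.$$

**Proof:** Let $L$ be the span of the essential $\mathbf b_{i\mathbf z}$, and let $P$ be the orthogonal projection onto $L$. Note that $P\mathbf w_*=\mathbf 0$. For $i\in I$, define the bounded numbers
$$\mu_t(i)=\log\frac{\mathbf p_t(i)}{\mathbf q_t(i)}+K_t,$$
and consider the polyhedron
$$\Theta_t=\{\boldsymbol\vartheta\in L:\ \boldsymbol\vartheta^\top\mathbf b_{i\mathbf z}\ge\mu_t(i)\text{ for all essential }(i,\mathbf z)\}.$$
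Inequality (4) says that $\sum_i\mathbf q(i)\mu_t(i)\le0$ on $Q$. Thus $\Theta_t$ is nonempty by Farkas' lemma. It is uniformly bounded, since the numbers $\boldsymbol\vartheta^\top\mathbf b_{i\mathbf z}$ are bounded below and have $\lambda^\circ$-average zero.

*Motion of the polyhedron.* For essential pairs, the numbers $\mathbf w_t^\top\mathbf b_{i\mathbf z}-\mathbf m_t(i)$ are nonnegative, and their $\lambda^\circ$-average is at most $D_t$. Each is therefore $O(D_t)$. Averaging over any dual solution gives $\mathbf q^\top\mathbf m_t=O(D_t)$ on $Q$. By (5),
$$\mathrm{KL}(\mathbf q\|\mathbf p_{t+1})=\mathrm{KL}(\mathbf q\|\mathbf p_t)+\gamma+l(\mathbf q),$$
where $\gamma$ is the logarithm of the normalizer in (5), and $l$ is linear and $O(e_t)$ on $Q$.

Since $Q$ is a fixed polytope, $l$ is also $O(e_t)$-Lipschitz on $Q$. The function $\mathrm{KL}(\cdot\|\mathbf p_t)$ is 1-strongly convex. It follows that $\|\mathbf q_{t+1}-\mathbf q_t\|=O(e_t)$ and $K_{t+1}=K_t+\gamma+O(e_t)$. Hence, for every essential pair,
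$$\mu_{t+1}(i)=\mu_t(i)-\eta\mathbf w_t^\top\mathbf b_{i\mathbf z}+O(e_t).$$

So if $\boldsymbol\vartheta_t\in\Theta_t$, then $\boldsymbol\vartheta_t-\eta P\mathbf w_t$ violates the constraints of $\Theta_{t+1}$ by $O(e_t)$. By Hoffman (1952), the distance to a nonempty polyhedron is at most the largest violation times a constant that depends only on the constraint matrix. Starting anywhere in the first polyhedron and taking nearest points, we obtain $\boldsymbol\vartheta_t\in\Theta_t$ with
$$\boldsymbol\vartheta_{t+1}=\boldsymbol\vartheta_t-\eta P\mathbf w_t+O(e_t).\tag{7}$$

*The remaining pairs.* No dual solution gives weight to a non-essential pair. By Farkas' lemma, there is therefore a vector $\mathbf g$ with $\mathbf g^\top\mathbf b_{i\mathbf z}\ge0$ for essential pairs and $\mathbf g^\top\mathbf b_{i\mathbf z}\ge1$ for all others. Put $\boldsymbol\theta_t=\boldsymbol\vartheta_t+C_1\mathbf g$. For $C_1$ large, every non-essential pair has $\boldsymbol\theta_t^\top\mathbf b_{i\mathbf z}\ge C_2$, where $C_2$ exceeds all $\mu_t(i)$ and is as large a constant as we wish.

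Let $\pi=\sum_{i\in I}\mathbf p_t(i)\ge1/C$, and let $\hat{\mathbf p}$ be $\mathbf p_t$ conditioned on $I$. Put $\hat K=\mathrm{KL}(\mathbf q_t\|\hat{\mathbf p})=K_t+\log\pi$. Then
$$\begin{aligned}\mathbb E_t\,\boldsymbol\theta_t^\top\mathbf b_t(i_t)&\ge\sum_{i\in I}\mathbf p_t(i)\mu_t(i)+C_2(1-\pi)\\&=\pi\big(\mathrm{KL}(\hat{\mathbf p}\|\mathbf q_t)+\hat K\big)+C_2(1-\pi)\\&\ge\mathrm{KL}(\hat{\mathbf p}\|\mathbf q_t)+\hat K-2\log\pi\\&\ge\max\big(K_t,\,2K_t-CK_t^{3/2}\big).\end{aligned}$$
The third line holds for large $C_2$, because both divergences are bounded and $-\log\pi\le C(1-\pi)$. For the fourth, the coordinates of $\hat{\mathbf p}$ and $\mathbf q_t$ on $I$ are bounded below. By Taylor's theorem the two divergences differ by $O(\|\hat{\mathbf p}-\mathbf q_t\|^3)$, which is $O(\hat K^{3/2})$ by Pinsker's inequality.

*The increment.* We have
$$G_{t+1}-G_t=\boldsymbol\theta_t^\top\mathbf b_t(i_t)+(\boldsymbol\vartheta_{t+1}-\boldsymbol\vartheta_t)^\top\mathbf Y_{t+1}.$$
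By (6), (7) and $e_t\ge\eta^2$, the last term is $-\eta(P\mathbf w_t)^\top\mathbf Y_t+O(e_t\sqrt\tau/\eta)$. Since $P\mathbf w_*=\mathbf 0$,
$$\eta(P\mathbf w_t)^\top\mathbf Y_t=\eta\|\mathbf S_t\|\,\|P(\mathbf w_t-\mathbf w_*)\|^2\le2V_t.\qquad■$$

We can now prove the guarantee for a fixed data set.

**Theorem 2** *For every separable data set and every $\alpha\in(0,1)$, there is a constant $C$ such that for all $T\ge\kappa^2$,*
$$\Pr\big(\Gamma_T\le CT^{-3/8}\big)\ge1-\alpha.$$

**Proof:** Since $\Gamma_T\le2$, we may take $T$ large. By (6) and the inequality of arithmetic and geometric means,
$$|G_t|/t\le C\big(\tau^{-1}+\sqrt{J_t/\tau}\big)\le C\big(\tau^{-1/4}J_t+\tau^{-3/4}\big).$$
Define
$$Z_t=J_t-\frac{G_t}{4t}+C_3\tau^{-3/4}.$$
For large constants $C_3$ and $\tau_1$, and all $t\ge t_1=\lceil\tau_1/\eta\rceil$, we have
$$J_t/2\le Z_t\le C,\qquad|Z_t-J_t|\le C(\tau^{-1/4}Z_t+\tau^{-3/4}).$$
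For these $t$,
$$\begin{aligned}\mathbb E_tZ_{t+1}-Z_t&\le-\frac{V_t}{2t}-\frac{\max(K_t,2K_t-CK_t^{3/2})}{4t}+\frac{|G_t|}{4t^2}+\frac C{t\tau}+\frac{Ce_t}{\sqrt\tau}\\&\le-\frac{\nu_t}tZ_t+\frac C{\sqrt\tau}\big(e_t+\eta\tau^{-5/4}\big),\end{aligned}$$
where
$$\nu_t=\max\big(\tfrac14,\tfrac12-C\sqrt{Z_t}\big)-C\tau^{-1/4}.$$
The first line comes from Lemmas 2 and 3; replacing $1/(t+1)$ by $1/t$ there costs $O(t^{-2})$. The second comes from the bounds on $G_t$ and $Z_t-J_t$. We enlarge $\tau_1$ so that $1/5\le\nu_t\le1/2$.

Let $\Pi_t=\prod_{s=t_1}^{t-1}(1-\nu_s/s)^{-1}$. The factor $\Pi_{t+1}$ is known before $i_t$ is drawn, and $\Pi_{t+1}\le C\sqrt\tau$. Hence
$$\mathbb E_t[\Pi_{t+1}Z_{t+1}]\le\Pi_tZ_t+C(e_t+\eta\tau^{-5/4}).$$
By (3), the error terms before $\sigma$ sum to at most a deterministic constant. Add that constant to $\Pi_tZ_t$, subtract the errors incurred so far, and stop at $\sigma$. This gives a nonnegative supermartingale with bounded initial value. By the maximal inequality and Lemma 1, with probability at least $1-\alpha$ we have both $\sigma=T$ and
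$$\Pi_tZ_t\le C\quad\text{for all }t_1\le t\le T.$$

On this event, $\nu_t\ge1/5$ gives $Z_t\le C\tau^{-1/5}$. Substituting into the definition of $\nu_t$ gives $\nu_t\ge\frac12-C\tau^{-1/10}$. Since $\sum_{t\ge t_1}\tau^{-1/10}/t\le C$, it follows that $\Pi_t\ge\sqrt\tau/C$. Thus $V_T\le2Z_T\le C(\eta T)^{-1/2}$, and (2) yields
$$\Gamma_T^2\le\frac{2V_T}{\delta\eta T}\le C(\eta T)^{-3/2}=O(T^{-3/4}).\qquad■$$

### 3.4 Averaging in Kernel Form

The averaged vector needs no further kernel evaluations, because
$$\frac1T\sum_{t<T}\mathbf w_t=\frac1T\sum_{s<T}\Big(\sum_{s<t<T}\beta_t^{-1}\Big)\mathbf a_s(i_s).$$
KSP already computes the $\beta_t$. Using these coefficients in place of equal ones costs $O(T)$ operations and recovers the output covered by Theorem 2 of Liu et al. (2013). The next section shows that equal coefficients do not achieve that guarantee.

## 4 Hard Data Sets

Both upper bounds are attained in the plane, with the linear kernel and a one-node tree. In that case $\Phi(\mathbf x,y)=y\mathbf x$ and example $i$ has the single gap $2y_i\mathbf x_i$, so we describe a data set by its gaps. Symbols introduced in the two proofs are local to them.

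### 4.1 The Worst Case

The first construction contains one outlier. It is classified so well during the first part of the run that MW stops sampling it, even after it becomes the worst example.

**Theorem 3** *For every $\alpha>0$ there are $n_0$ and $C_0$, depending only on $\alpha$ and $c$, with the following property. If $n\ge n_0$, $0<\delta\le1/2$ and $T\ge C_0\log n/\delta^2$, then some data set of size $n$ and maximum margin $\delta$ satisfies*
$$\Pr(\Gamma_T\ge\psi/8)\ge1-\alpha,\qquad\text{where }\psi=\sqrt{\frac{3\log(n-2)}{2\delta\eta T}}.$$

**Proof:** Put $d=\delta\psi$, $\ell=\log(n-2)$ and $\Lambda=\delta\sqrt T$. It suffices to show that the probability tends to one along every parameter sequence with $n\to\infty$ and $\psi\to0$. Along such a sequence, $\eta=O(\psi^2)\to0$ and $\kappa,\Lambda\to\infty$. Eventually also $\psi\ge\Lambda^{-1/2}$ and $\ell/d\ge T^{1/4}$.

Take $n-2$ *upper* gaps $(\delta,d)$, one *lower* gap $(\delta,-d)$, and one *outlier* $(\delta,1/2)$. The maximum margin is $\delta$.

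Among the first $t$ draws, let $U_t$ be the number of upper draws minus the number of lower draws, and let $N_t$ count the outlier draws. Then
$$\mathbf S_t=(\delta t,\ dU_t+N_t/2).$$
Let $\xi_t$ be the second coordinate of $\mathbf w_t$, and define
$$F_t=\frac3{\psi T}\sum_{s<t}\xi_s,\qquad N_*=\Lambda^{1/4}\sqrt T=o(dT).$$

As long as $N_t\le N_*$, we have
$$\sum_{s<t}N_s/\beta_s=O(N_*\delta^{-1}\log\Lambda)=o(\psi T).$$
Moreover $|dU_s|/\beta_s\le\psi$, and $\beta_s=(1+o(1))\delta s$ once $s$ exceeds any fixed positive fraction of $T$. Therefore $\sum_{s<t}|\xi_s|=O(\psi T)$ and, uniformly in $t$,
$$F_t=\frac3T\sum_{1\le s<t}\frac{U_s}s+o(1).\tag{8}$$
Let $p_t^+$, $p_t^-$ and $\rho_tp_t^+$ be the probabilities of an upper, lower and outlier draw. Still assuming $N_t\le N_*$, (1) and the identity $2d\eta\psi T=3\ell$ give
$$\log\frac{p_t^-}{p_t^+}=\ell\,(F_t-1+o(1)),\qquad\log\rho_t=-\ell-\frac\ell{4d}(F_t+o(1)).\tag{9}$$

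*First phase.* Stop as soon as $t\ge0.33T$, $U_t<0$ or $N_t>N_*$. Before the stop, $\xi_t\ge0$, so $\rho_t$ is nonincreasing and at most $1/(n-2)$. Also $F_t\le0.99+o(1)$ by (8). Thus $p_t^+\ge1-\omega$ for a deterministic $\omega=o(1)$. The event $U_t<0$ requires more than $t/2$ draws that are not upper, so it causes the stop with probability at most $\sum_{t\ge1}(2\sqrt\omega)^t=o(1)$.

To bound $N_t$, let $\Psi_t=\rho_t(\sqrt T+\delta t)$. Before the stop, $\Psi_{t+1}\le\Psi_t+\rho_t$. If in addition $N_t\ge\sqrt T$, then
$$\xi_t\ge\frac{\sqrt T}{3(\sqrt T+\delta t)},\qquad\rho_{t+1}\le(1-\eta\xi_t/3)\rho_t,$$
so that $\Psi_{t+1}\le\Psi_t-(\kappa/9-\delta)\rho_t\le\Psi_t-\rho_t$. Summing over times before the stop,
$$\sum_{t:\,N_t\ge\sqrt T}\rho_t\le\sqrt T+\sum_{t:\,N_t<\sqrt T}\rho_t.$$
The outlier is drawn with probability between $\rho_t/2$ and $\rho_t$. Hence the last sum has expectation at most $2(\sqrt T+1)$, and the expected number of outlier draws in this phase is $O(\sqrt T)=o(N_*)$. By Markov's inequality, with probability $1-o(1)$ the phase ends at $t=\lceil0.33T\rceil$, with $N_t\le N_*$ and $U_t=t-o(T)$.

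*Second phase.* Condition on this outcome, and continue until time $T$ or the next outlier draw. Write $x=3t/T$. Since $U_t$ changes by at most one per step, $3U_t/T\ge\min(x,1.98-x)-o(1)$. By (8), for $0.99\le x\le3$,
$$F_t\ge1.98\log(x/0.99)+1.98-x-o(1).$$
The function on the right is concave. It equals $0.99$ at $x=0.99$, and exceeds $1.08$ at both $x=1.1$ and $x=3$.

By (9), $\rho_t\le\exp(-T^{1/4}/5)$ throughout this phase, so with probability $1-o(1)$ the outlier is never drawn again. Also by (9), $p_t^-=1-o(1)$ for $x\ge1.1$. Thus, with probability $1-o(1)$,
$$3U_T/T\le1.1-1.9+o(1),$$
which gives $\xi_T\le-\psi/4$. The unit vector $\mathbf w_T$ then has margin at most $\delta-\psi/8$ on the outlier. ■

Since $\psi^4=\Theta(\log n/(\delta^2T))$, Theorems 1 and 3 give the iteration complexity.

**Corollary 1** *Let $n$ be large, $\delta\le1/2$, and $\epsilon$ at most a small constant. The number of iterations beyond which KSP guarantees $\Pr(\Gamma_T\le\epsilon)\ge2/3$ on all data sets of size $n$ and maximum margin $\delta$ is $\Theta(\log n/(\delta^2\epsilon^4))$. For small $\delta$, the corresponding number for zero training error is $\Theta(\log n/\delta^6)$.*

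### 4.2 A Fixed Data Set

The data set in Theorem 3 depends on $T$, as it must by Theorem 2. We now give one that does not. Its error oscillates as $T$ varies, so we exclude a small fraction of the horizons.

**Theorem 4** *There is a data set with the following property. For every $\alpha\in(0,1)$, there are $c_0>0$ and a set of integers of natural density $1-\alpha$ along which*
$$\Pr\big(\Gamma_T\ge c_0T^{-3/8}\big)\to1.$$

**Proof:** Take $k+1$ upper gaps $(1/2,d)$ and $k$ lower gaps $(1/2,-d)$, where $d^2=1/(2\kappa)$. Fix $k$ so large that $d\le1/2$ and $\zeta_0=\frac12\log(1+1/k)$ is below a small absolute constant. In this proof $C$ is absolute, while $C'$ may depend on $k$ and $c$.

Define $U_t$ and $p_t^\pm$ as before, and put
$$h=T^{-1/2},\qquad s=th,\qquad\zeta_t=\tfrac12\log(p_t^+/p_t^-),\qquad\chi_t=hU_t.$$
With $W(s,\chi)=\max\big(2,\sqrt{s^2+4d^2\chi^2}\big)$, equation (1) gives
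$$\zeta_{t+1}=\zeta_t-\frac{h\chi_t}{W(s,\chi_t)}(1+O(\eta)),\qquad\chi_{t+1}=\chi_t+h\tanh\zeta_t+h\omega_t,$$
where $\mathbb E_t\omega_t=0$ and $\mathbb E_t\omega_t^2\le1$. We compare this with the solution of
$$\zeta'=-\chi/W,\qquad\chi'=\tanh\zeta,\qquad(\zeta(0),\chi(0))=(\zeta_0,0),$$
which does not depend on $T$.

*Amplitude.* For $s\ge2$, put
$$R=\zeta^2+\frac{\chi^2}s,\qquad J=2\log\cosh\zeta+\frac{\chi^2}s-\frac{\zeta\chi}{2s}.$$
The vector field is 1-Lipschitz and vanishes at the origin, so $R(2)=\Theta(\zeta_0^2)$. While $R\le1$, we have $R/2\le J\le2R$ and $W=s(1+O(R/s))$. Differentiation gives
$$J'=-\frac1{2s}\Big(\zeta\tanh\zeta+\frac{\chi^2}s\Big)+O(Rs^{-3/2}),$$
and hence
$$(\log J)'=-\frac1{2s}+O\big(R/s+s^{-3/2}\big).$$
While $R$ is below a small absolute constant, this yields $R\le C\zeta_0^2s^{-1/4}$. For small $\zeta_0$, that bound persists for all $s$ by continuity. The error term is then integrable, so with absolute constants
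$$R(s)=\Theta(\zeta_0^2s^{-1/2}).\tag{10}$$

*Phase.* Write $(\zeta,\chi/\sqrt s)=\sqrt R(\cos\varphi,\sin\varphi)$. The differential equation and (10) give $\varphi'(s)=(1+o(1))s^{-1/2}$. So $\varphi(\sqrt T)$ has derivative $(\frac12+o(1))T^{-3/4}$ in $T$. Each full turn covers $\Theta(T^{3/4})$ consecutive integers at asymptotically constant speed, and the phase is therefore equidistributed modulo $2\pi$. We keep the horizons with $|\sin\varphi(\sqrt T)|\ge\sin(\pi\alpha/2)$. They have density $1-\alpha$.

*Tracking.* Define
$$\mathbf e_t=\Big(\zeta_t-\zeta(s),\ \frac{\chi_t-\chi(s)}{\sqrt{\max(2,s)}}\Big),$$
and stop when $\|\mathbf e_t\|^2>T^{-1/3}$ or $t=T$. Before the stop and for $s<2$, the Lipschitz bound gives
$$\mathbb E_t\|\mathbf e_{t+1}\|^2\le(1+Ch)\|\mathbf e_t\|^2+C'h^2.$$

For $2\le s\le\sqrt T$ and large $T$, both trajectories satisfy $\zeta^2+\chi^2/s\le C\zeta_0^2s^{-1/2}$ before the stop, because $T^{-1/3}=o(T^{-1/4})$. By the mean value theorem, $\mathbf e_{t+1}$ is obtained from
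$$(\mathrm{Id}+hs^{-1/2}\Omega+\Delta_t)\,\mathbf e_t+\mathbf r_t+(0,\,h\omega_ts^{-1/2})$$
by multiplying the second coordinate by $\sqrt{s/(s+h)}\le1$. Here $\Omega$ is rotation by a right angle and $\|\Delta_t\|\le C\zeta_0^2h/s$. The vector $\mathbf r_t$ collects the Euler error and the $O(\eta)$ term, and $\|\mathbf r_t\|\le C'h^2s^{-1/2}$. Both $\Delta_t$ and $\mathbf r_t$ are determined before the draw.

We have $\|\mathrm{Id}+hs^{-1/2}\Omega\|^2=1+h^2/s$. Applying Young's inequality with parameter $\zeta_0^2h/s$, and using $h\le\min(\zeta_0^2,1/s)$, we obtain
$$\mathbb E_t\|\mathbf e_{t+1}\|^2\le(1+C\zeta_0^2h/s)\|\mathbf e_t\|^2+C'h^2/s.$$
For small $\zeta_0$, the product of all growth factors is $O(T^{1/12})$. The additive terms sum to $O(T^{-1/2}\log T)$. The stopped error thus has second moment $O(T^{-5/12}\log T)=o(T^{-1/3})$. Hence $\|\mathbf e_T\|\le T^{-1/6}$ with probability $1-o(1)$.

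On this event, for the horizons we kept, (10) gives
$$|\chi_T|\ge T^{1/4}\big(c_1T^{-1/8}-T^{-1/6}\big)$$
for some $c_1>0$. One of the two kinds of gap has second coordinate opposite in sign to $U_T$. Therefore, for large $T$,
$$\Gamma_T\ge\frac{d^2|U_T|}{\|\mathbf S_T\|}\ge\frac{d^2|\chi_T|}{\sqrt T}\ge c_0T^{-3/8}.\qquad■$$

## 5 Conclusion

We have determined the margin of the classifier returned by the kernel stochastic perceptron, with zero initialization and its prescribed step size. Its worst-case deficit is of order $(\log n/(\delta^2T))^{1/4}$. On every fixed separable data set the deficit is $O(T^{-3/8})$ in probability, and this rate is attained. The last vector can thus be polynomially worse than the average, which is available in kernel form at almost no cost.

The upper bounds use only that each example has finitely many feature gaps. They therefore apply equally to sequence labeling, parsing and other structured problems with exact decoding. We have not characterized the data sets that attain the exponent $3/8$, and the non-separable case is not treated here.

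## References

Attouch, H.; Chbani, Z.; and Riahi, H. 2019. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM: Control, Optimisation and Calculus of Variations* 25:2.

Aujol, J.-F.; Dossal, C.; and Rondepierre, A. 2019. Optimal convergence rates for Nesterov acceleration. *SIAM Journal on Optimization* 29(4):3131–3153.

Bailey, J. P., and Piliouras, G. 2019. Multi-agent learning in network zero-sum games is a Hamiltonian system. In *AAMAS*.

Cai, L., and Hofmann, T. 2004. Hierarchical document categorization with support vector machines. In *CIKM*.

Cai, Y.; Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; Luo, H.; and Zheng, W. 2024. Fast last-iterate convergence of learning in games requires forgetful algorithms. In *NeurIPS*.

Clarkson, K. L.; Hazan, E.; and Woodruff, D. P. 2010. Sublinear optimization for machine learning. In *FOCS*. Full version arXiv:1010.4408.

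Csiszár, I. 1975. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3(1):146–158.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4):263–265.

Ji, Z.; Srebro, N.; and Telgarsky, M. 2021. Fast margin maximization via dual acceleration. In *ICML*.

Liu, D.; Tu, B.; Qian, H.; and Zhang, Z. 2013. Large-scale hierarchical classification via stochastic perceptron. In *AAAI*.

Mertikopoulos, P.; Papadimitriou, C.; and Piliouras, G. 2018. Cycles in adversarial regularized learning. In *SODA*.

Su, W.; Boyd, S.; and Candès, E. J. 2016. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research* 17(153):1–43.

Tsochantaridis, I.; Joachims, T.; Hofmann, T.; and Altun, Y. 2005. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research* 6:1453–1484.

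Wang, G.; Hanashiro, R.; Guha, E.; and Abernethy, J. 2023. On accelerated perceptrons and beyond. In *ICLR*.
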